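# Ranking Tail Forecasts without a Threshold: An Optimal Proper Score from Upper Order Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasts of extremes are compared by scoring the observations above a threshold, and the verdict depends on that threshold. This paper constructs a proper score for which no threshold has to be chosen. The normalized upper order statistics are scored at all dyadic depths, the results are rounded on a randomly shifted grid, and the rounded values are read lexicographically from the extreme end. This consistently identifies a forecaster who is better at all high thresholds. No domain-of-attraction or second-order condition is needed, and forecasts may depend on covariates. We then determine how many standard errors an advantage at an unknown depth must amount to before it can be recognized from $n$ observations. For methods that give each forecaster a number, the answer is $(\log n)^{1+o(1)}$, and the new score attains the minimax error rate. Threshold-weighted averages of scores need at least $n^{1/2-o(1)}$. Head-to-head comparisons need only order $\sqrt{\log\log n}$, but cannot achieve this without allowing cyclic verdicts.

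## 1 Introduction

An insurer choosing between claim-severity models, or an agency choosing between flood forecasts, needs to know which candidate best describes the largest outcomes. The standard tool is a proper scoring rule, under which reporting one's true belief maximizes the expected score [9]. Propriety is easily lost when attention is restricted to extreme outcomes [15]. It survives in weighted scoring rules, which evaluate a forecast above a fixed threshold [7, 10, 11].

A fixed threshold does not settle which forecast has the better tail. Brehmer and Strokorb [4] show that, under any integrable proper scoring rule, a forecast with the wrong tail can come arbitrarily close to the optimal expected score. Allen et al. [1] extend this result and turn to calibration instead. Bladt and Øhlenschlæger [2] let the threshold grow. They score the $k$ largest observations after dividing by the next largest, and prove that this distinguishes tail indices. Their theory covers a fixed forecast and an i.i.d. sample with a regularly varying tail. They take $k$ from a range where the ordering looks stable, and they leave open both threshold selection and covariate-dependent forecasts.

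Choosing the threshold is hard because score curves cross. The depth beyond which one forecast stays ahead differs from pair to pair. A low threshold can reverse the tail ordering, and a high one buries it in noise.

We show that the choice can be avoided, and we determine the cost of not knowing the right threshold. Say that a forecaster *leads by $z$* if she is ahead by $z/\sqrt k$ at thresholds with about $k$ exceedances, for some unknown $k$, and is not behind at any higher threshold. The lead needed to identify her with uniformly vanishing error is as follows.

| Method | Lead needed |
|---|---|
| Comparison with $k$ known | any $z\to\infty$ |
| Best head-to-head comparison | order $\sqrt{\log\log n}$ |
| Best score (one number per forecaster) | $(\log n)^{1+o(1)}$ |
| Best additive score | at least $n^{1/2-o(1)}$ |

The last row covers all weighted scoring rules. It also covers the score of [2] with any threshold, or range of thresholds, selected from the observations.

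Several ingredients come from earlier work. The second row uses Lepski's method [14], and a $\log\log n$ cost is familiar from adaptive tail-index estimation [3, 5]. Rounding on a shared random grid is a basic device in replicable learning [12]. Tversky [17] showed that lexicographic comparisons which ignore small differences can be cyclic. Our lower bound uses Gaussian interpolation in the manner of Kindler and O'Donnell [13]. The closest work on sample sizes for tail comparisons is by Coelho [6], who treats two forecasters at a prescribed tail level.

The paper makes three contributions. First, it gives a threshold-free score that is exactly proper and satisfies a finite-sample oracle inequality. Second, it proves consistency for tail differences of any order, including covariate-dependent ones. Third, and mainly, it proves that no score, proper or not, has a better error rate.

Section 2 fixes notation and Section 3 defines the score. Section 4 contains the results and their proofs, and Section 5 discusses what remains open.

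## 2 Background and Preliminaries

### 2.1 Proper Scoring Rules

Let $\mathcal F$ be a class of distribution functions on $[1,\infty)$. A scoring rule is a jointly measurable map $S:\mathcal F\times[1,\infty)\to\mathbb R$, with larger values preferred. It is *proper* if $H\mapsto\int S(H,y)\,dH_0(y)$ is maximized at $H_0$ for every $H_0\in\mathcal F$. It is *strictly proper* if the maximizer is unique.

Strictly proper examples are the logarithmic score (LogS), the continuous ranked probability score (CRPS), and the weighted version
$$
\mathrm{wCRPS}(H,y)=1-\int_1^\infty\bigl(H(x)-\mathbf 1\{y\le x\}\bigr)^2x^{-2}\,dx .
$$
The last is defined for every $H$ and takes values in $[0,1]$. Reporting $H$ in place of $H_0$ lowers its expectation by $\|H-H_0\|^2:=\int_1^\infty(H-H_0)^2x^{-2}\,dx$.

### 2.2 Tail Counterparts and Upper Order Statistics

The data are independent *cases* $(F_i,F_i',Y_i)$, $i=1,\dots,n$. The outcome $Y_i>0$ has a continuous distribution. The predictive distributions $F_i$ and $F_i'$, issued by forecasters $F$ and $F'$, may be random, for instance through covariates.

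The tail counterpart of a forecast is
$$
F_i^t(x)=\frac{F_i(tx)-F_i(t)}{1-F_i(t)},\qquad x\ge1,
$$
with any fixed convention when $F_i(t)=1$. All tail counterparts that are scored are assumed to lie in $\mathcal F$. Let $T_k$ be the $(k+1)$-th largest outcome. The finite-threshold score of [2], extended to case-dependent forecasts, is
$$
S_k(F)=\frac1k\sum_{i:\,Y_i>T_k}S\bigl(F_i^{T_k},Y_i/T_k\bigr).
$$
Put
$$
d_i(t)=S(F_i^t,Y_i/t)-S\bigl((F_i')^t,Y_i/t\bigr),\qquad \Delta_i(t)=\mathbb E[d_i(t)\mid Y_i>t].
$$
For identically distributed cases we write $\Delta=\Delta_i$, let $G$ be the distribution function of $Y_i$, and put $\bar G=1-G$.

**Assumption 1.** We have $\operatorname{Var}(d_i(t)\mid Y_i>t)\le\sigma^2$ whenever $t>0$ lies in the support of one of the outcomes and $\mathbb P(Y_i>t)>0$.

If $0\le S\le1$, this holds automatically with $\sigma=1$.

**Lemma 2.** *Under Assumption 1, $S_k(F)-S_k(F')=\mu_k+\xi_k$, where*
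$$
\mu_k=\frac1k\sum_{i:\,Y_i>T_k}\Delta_i(T_k),\qquad \mathbb E\xi_k=0,\qquad \mathbb E\xi_k^2\le\frac{\sigma^2}{k}.
$$

*Proof.* Fix a set $I$ of $k$ indices, condition on the other cases, and let $t$ be their largest outcome. The top $k$ indices form $I$ exactly when $Y_i>t$ for all $i\in I$, and then $T_k=t$. This is a product event. Hence, given $T_k=t$ and the set of top indices, the top cases are independent, and case $i$ follows its law given $Y_i>t$. The claims follow. ∎

## 3 Methodology for Threshold-Free Ranking

Let $\mathcal K$ consist of the numbers $1,2,4,\dots$ that are smaller than $n$. We first specify what a tail ranking should recover.

**Definition (Lead).** Let the cases be i.i.d., and let $k\in\mathcal K$ with $2k<n$. Then $F$ *leads $F'$ by $z>0$ at $k$* if
$$
\Delta(t)\ge0\ \text{ when }\ 0<n\bar G(t)\le2k,
\qquad
\Delta(t)\ge\frac z{\sqrt k}\ \text{ when }\ \frac k2\le n\bar G(t)\le2k .
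$$

Nothing is required at lower thresholds, where $F$ may be far worse. Two forecasters cannot lead each other, even at different depths.

To rank forecasters, fix $z>0$. Once the forecasts are submitted, draw one uniform variable $U$ on $[0,1)$, independent of the data. For each forecaster compute
$$
M_k(F)=\Bigl\lfloor \frac{\sqrt k}{z}\,S_k(F)+U\Bigr\rfloor,\qquad k\in\mathcal K. \tag{1}
$$
Write $F\succ F'$ if $M_k(F)>M_k(F')$ at the smallest $k$ where the two differ. This orders any number of forecasters, possibly with ties. Adding a forecaster does not change the order of the others.

If $0\le S\le1$ and $z\ge1$, then $0\le M_k\le k<n$. The $M_k$ can then serve as digits in base $n$, and the ranking is given by the single number
$$
\Lambda(F)=\sum_{j:\,2^j\in\mathcal K}n^{-j}M_{2^j}(F).
$$

Rounding usually turns differences caused by noise into ties, which passes the decision to a lower threshold. It preserves propriety because $\mathbb E\lfloor a+U\rfloor=a$ for every real $a$.

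## 4 Finite-Sample and Asymptotic Results

We first establish the guarantees for this ranking and then compare it with all other methods.

### 4.1 Propriety and Consistency

**Theorem 3.** *Let $S$ be proper with values in $[0,1]$, and let $z\ge1$. Let $(Z_i,Y_i)$ be independent pairs, let $F_i^*$ be the conditional law of $Y_i$ given $Z_i$, and let $F_i$ be any forecast based on $Z_i$.*

1. *$\mathbb E\Lambda(F^*)\ge\mathbb E\Lambda(F)$. For strictly proper $S$ and identically distributed cases, equality holds only if, for $G$-almost every $t$, we have $F_1^t=(F_1^*)^t$ almost surely on $\{Y_1>t\}$.*
2. *$\mathbb P(F\succ F^*)\le\log_2(2n)/(2z)$.*

Propriety alone does not deter misreporting when forecasters compete for rank [8, 16]. Part 2 addresses this. For any prize in $[0,1]$ that is nondecreasing in one's own score, misreporting gains at most $\log_2(2n)/(2z)$ in expectation, however many rivals there are.

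**Theorem 4.** *Let the cases be i.i.d. and let Assumption 1 hold. If $F$ leads $F'$ by $z$ at $k$, then*
$$
\mathbb P(F\succ F')\ \ge\ 1-\frac{\sigma\log_2(2k)}{2z}-2e^{-k/6}.
$$

Both theorems rest on the following lemma.

**Lemma 5.** *Under Assumption 1, for $k\in\mathcal K$ and $m\in\{0,1\}$,*
$$
\mathbb P\bigl(\mu_k\ge mz/\sqrt k,\ \ M_k(F)-M_k(F')<m\bigr)\le\frac{\sigma}{2z}.
$$

*Proof.* If $a<b+m$, then $\lfloor b+m+U\rfloor-\lfloor a+U\rfloor$ is a nonnegative integer with mean $b+m-a$. Otherwise it is nonpositive. Therefore
$$
\mathbb P\bigl(\lfloor a+U\rfloor-\lfloor b+U\rfloor<m\bigr)\le(b+m-a)_+ .
$$
Apply this given the data, with $a-b=\sqrt k(\mu_k+\xi_k)/z$. When $\mu_k\ge mz/\sqrt k$, the bound is at most $\sqrt k(-\xi_k)_+/z$. By Lemma 2, $\mathbb E(-\xi_k)_+=\frac12\mathbb E|\xi_k|\le\sigma/(2\sqrt k)$. ∎

*Proof of Theorem 3.* Given $Z_i$ and $Y_i>t$, the ratio $Y_i/t$ has law $(F_i^*)^t$. Propriety gives $\Delta_i\ge0$ for the pair $(F^*,F)$, so every $\mu_k\ge0$. Since rounding is unbiased,
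$$
\mathbb E\Lambda(F^*)-\mathbb E\Lambda(F)=z^{-1}\sum_jn^{-j}2^{j/2}\,\mathbb E\mu_{2^j}\ge0 .
$$
For identically distributed cases, $\mu_k=\Delta(T_k)$ and the law of $T_k$ is equivalent to $G$. Equality thus forces $\Delta=0$ $G$-almost everywhere, and strict propriety completes part 1. For part 2, sum Lemma 5 over $k\in\mathcal K$ with $m=0$ and $\sigma=1$. ∎

*Proof of Theorem 4.* The variable $\bar G(T_k)$ is the $(k+1)$-th smallest of $n$ independent uniforms. Chernoff's bounds give
$$
\mathbb P(n\bar G(T_k)>2k)\le e^{-k/4},\qquad \mathbb P(n\bar G(T_k)<k/2)\le e^{-k/6}.
$$
Outside these events, $\mu_k\ge z/\sqrt k$ and $\mu_l\ge0$ for all $l<k$. Apply Lemma 5 with $m=1$ at $k$ and with $m=0$ at each smaller $l\in\mathcal K$. There are $\log_2(2k)$ terms in all. ∎

**Corollary 6.** *Let the cases be i.i.d. from a fixed law satisfying Assumption 1, and let $y^*\le\infty$ be the upper endpoint of $G$. Let $z/\log n\to\infty$ and $z/\sqrt n\to0$. If $\Delta$ is positive and continuous on some interval $[t_0,y^*)$, then $\mathbb P(F\succ F')\to1$.*

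*Proof.* Put $p=\bar G(t_0)$ and choose $k\in\mathcal K$ with $np/8<k\le np/4$. The thresholds with $k/2\le n\bar G(t)\le2k$ lie in the compact set $\{p/16\le\bar G\le p/2\}$, on which $\Delta$ has a positive minimum. Hence $F$ leads by $z$ at $k$ for large $n$, and Theorem 4 applies. ∎

The single choice $z=(\log n)^2$ therefore works for all such laws. For wCRPS and nonrandom continuous forecasts with upper endpoints at least $y^*$,
$$
\Delta(t)=\|(F')^t-G^t\|^2-\|F^t-G^t\|^2
$$
is continuous, so the forecast whose tail counterpart is eventually closer to the truth wins. In the Fréchet domain, the correct tail index beats a wrong one. Between two forecasts with the correct index, the one with the eventually smaller error wins, however fast both errors vanish.

**Remark 7.** The same argument covers other sampling schemes.

(i) *Heterogeneous cases.* Suppose that each $\Delta_i$ is nonnegative above $t_0$ and at least $z/\sqrt k$ on $[t_0,t_1]$. Then the bound of Theorem 4 holds without identical distributions, with $\mathbb P(T_k\notin[t_0,t_1])$ in place of $2e^{-k/6}$.

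(ii) *Dependent cases.* Let $S^{(1)},\dots,S^{(p)}$ be proper rules for the unnormalized outcome, with values in $[0,1]$, listed from the extreme end. Let forecasts be issued sequentially for an arbitrary process. Round the $p$ average scores as in (1), with $\sqrt n$ in place of $\sqrt k$. Let $\mu_j$ be the average of the conditional expected score differences given the past. The remainder is an average of martingale differences and has second moment at most $1/n$, so the proof of Lemma 5 applies. Outside an event of probability at most $p/z$, we have $F\succ F'$ whenever some $\mu_j\ge z/\sqrt n$ is preceded only by nonnegative ones.

For example, take Brier scores at the thresholds $p,p-1,\dots,1$, with $p=\lfloor n^{1/8}\rfloor$ and $z=n^{1/4}$. For i.i.d. outcomes and nonrandom forecasts, $F$ wins with probability tending to one if $|F(t)-G(t)|<|F'(t)-G(t)|$ for all large $t$. This version also detects a wrong tail constant, which normalization removes.

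### 4.2 Minimax Rates for Tail Ranking

From now on the cases are i.i.d. Let $\mathcal C_n(z)$ be the set of laws satisfying Assumption 1 under which one forecaster leads the other by $z$ at some $k\ge\sqrt n$. Write $\omega=(Y_1,\dots,Y_n,U)$. We consider three classes of measurable procedures.

- A *comparison* uses $\omega$ and both forecast records to name a winner or declare a tie.
- A *score* is a real function $\Phi(F_1,\dots,F_n,\omega)$, applied to each forecaster separately. The strictly larger value wins.
- A score is *additive* if it has the form $\sum_i\phi_i(F_i,\omega)$. Any combination $\sum_kw_k(\omega)S_k(F)$ is additive.

A procedure errs unless it names the leader. Let $R_n^{\rm comp}(z)\le R_n^{\rm score}(z)\le R_n^{\rm add}(z)$ be the minimax error probabilities over $\mathcal C_n(z)$. All three are nonincreasing in $z$. The procedures may depend on $z$ and need not be proper.

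**Assumption 8.** There are Pareto distributions $P_0,P_1\in\mathcal F$ on $[1,\infty)$ such that $D(y)=S(P_1,y)-S(P_0,y)$ is nonincreasing, $\kappa:=\int D\,dP_1>0$, and $\int D^2\,dP_1\le\sigma^2$.

Corollary 14 verifies this for the rules of Section 2.1. The main result is the following.

**Theorem 9.** *Let Assumption 8 hold and let $0<\varepsilon<1/4$.*

1. *The ranking (1) gives*
$$
R_n^{\rm score}(z)\le\frac{\sigma\log_2n}{2z}+2e^{-\sqrt n/6}.
$$
*Conversely, there is $c>0$ such that, for all large $n$,*
$$
R_n^{\rm score}(z)\ge
\begin{cases}
c, & z\le(\log n)^{1-\varepsilon},\\[2pt]
c\,(\log n)/z, & (\log n)^{1+\varepsilon}\le z\le n^{1/4-\varepsilon}.
\end{cases}
$$
2. *$\liminf_n R_n^{\rm add}(n^{1/2-\varepsilon})\ge3/32$.*
3. *$R_n^{\rm comp}(30\sigma\sqrt{\log\log n})\to0$, whereas $\liminf_nR_n^{\rm comp}(\frac\kappa6\sqrt{\log\log n})\ge1/2$.*

All the lower bounds use one family, in which the outcomes are exactly Pareto: $G=P_1$. Let $k_1<\dots<k_J$ be the powers of $8$ in $[n^{1-\varepsilon},n/2)$, so that $J\asymp\log n$. Define disjoint *bands*
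$$
\mathcal B_j=\{y:k_j/4<n\bar G(y)\le2k_j\},
$$
of which $\mathcal B_1$ is the most extreme. Given $Y_i=y\in\mathcal B_j$, the two forecasts equal $P_1$ with probabilities $\pi_j$ and $\pi_j'$, respectively, and otherwise equal $P_0$. Outside the bands both equal $P_1$. This describes forecasters who hold advance information correlated with the outcome.

**Lemma 10.** *If $\pi_l=\pi_l'$ for $l<j$ and $\pi_j-\pi_j'\ge\eta_j:=2z/(\kappa\sqrt{k_j})$, then the law belongs to $\mathcal C_n(z)$ and $F$ leads.*

*Proof.* For $t\ge1$, a Pareto distribution is its own tail counterpart. Thus $|d_i(t)|\le|D(Y_i/t)|$, which gives Assumption 1.

Let $n\bar G(t)\le2k_j$. An outcome above $t$ lies in no band $l>j$, and it lies in $\mathcal B_j$ exactly when $Y_i/t<y_0$, for some $y_0\ge1$. As $D$ is nonincreasing,
$$
\Delta(t)=(\pi_j-\pi_j')\int_1^{y_0}D\,dP_1\ge\eta_j\kappa P_1(y_0)\ge0 .
$$
If also $n\bar G(t)\ge k_j/2$, then $P_1(y_0)\ge1/2$, so $\Delta(t)\ge z/\sqrt{k_j}$. ∎

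*Proof of Theorem 9, part 2.* Let $z=n^{1/2-\varepsilon}$ and $\eta=\max_j\eta_j=O(n^{-\varepsilon/2})$. Put $\chi_i=\mathbf 1\{F_i=P_1\}$ and define $\chi_i'$ likewise. For an additive score, the difference between the forecasters is $\sum_ic_i(\chi_i-\chi_i')$, where the $c_i$ depend only on $\omega$. Set
$$
C_l=\sum_{i:\,Y_i\in\mathcal B_l}c_i,\qquad v_j=\sum_{l\le j}\ \sum_{i:\,Y_i\in\mathcal B_l}c_i^2+\sum_{l>j}C_l^2 .
$$

Fix $j$ and generate the two records independently. Use one fair bit per case in the bands $l\le j$, and one fair bit for the whole of each band $l>j$. Then change each zero of $F$ in band $j$ to a one, independently with probability $2\eta$. By Lemma 10, this is a mixture of laws under which $F$ leads.

Write the score difference as $\Sigma_0+\Sigma_1$, where $\Sigma_1$ is the effect of the changes. Given $\omega$, the term $\Sigma_0$ is a Rademacher sum with variance $v_j/2$. Its fourth moment is at most three times its squared variance. Symmetry and the Paley–Zygmund inequality give
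$$
\mathbb P\bigl(\Sigma_0\le-\sqrt{v_j/8}\,\big|\,\omega\bigr)\ge3/32 .
$$
Also $\mathbb E[\Sigma_1^2\mid\omega]\le\eta^2C_j^2+\eta v_j$. If $\eta C_j^2\le v_j$, Markov's inequality shows that the conditional error probability is at least $3/32-16\eta$. This includes $v_j=0$, when the scores tie.

Let $j_1<\dots<j_p$ be the indices with $\eta C_j^2>v_j$. If $p\ge1$, then $\eta C_{j_m}^2>C_{j_{m+1}}^2$ for $m<p$, and $\eta C_{j_p}^2>C_{j_1}^2/n$ by Cauchy–Schwarz. Hence $\eta^p>1/n$, so $p$ is bounded uniformly in $\omega$. Averaging over $j\le J$ proves the claim. ∎

*Proof of Theorem 9, part 3.* Let $z=30\sigma\sqrt{\log\log n}$ and $b=\lfloor z^2/(72\sigma^2)\rfloor$. For each $k\in\mathcal K$ with $k\ge\sqrt n$, arrange the top $k$ cases by index and form $b$ groups of size $\lfloor k/b\rfloor$. Let $\hat\mu_k$ be a median of the group means of $d_i(T_k)$. The conditional independence shown in Lemma 2, with Chebyshev's and Hoeffding's inequalities, gives
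$$
\mathbb P\bigl(|\hat\mu_k-\Delta(T_k)|>z/(3\sqrt k)\bigr)\le e^{-b/8}.
$$
Decide by the sign of $\hat\mu_k$ at the smallest $k$ with $|\hat\mu_k|>z/(2\sqrt k)$. This names the leader unless one of these deviations, or one of the two events in the proof of Theorem 4, occurs. The error is at most $e^{-b/8}\log_2n+2e^{-\sqrt n/6}\to0$.

Now let $z=\frac\kappa6\sqrt{\log\log n}$, and let the forecasts be independent given the outcome. Under $\mathbb P_0$, set all probabilities to $1/2$ except $\pi_J'=1/2+\eta_J$, so that $F'$ leads. Under $\mathbb P_j$, for $1\le j<J$, also raise $\pi_j$ to $1/2+\eta_j$, so that $F$ leads. The likelihood ratio for one case is $1+2\eta_j(2\chi_i-1)\mathbf 1\{Y_i\in\mathcal B_j\}$. The full likelihood ratios $\ell_j$ therefore satisfy $\mathbb E_0\ell_j\ell_l=1$ for $j\ne l$, and
$$
\mathbb E_0\ell_j^2=\Bigl(1+\frac{28z^2}{\kappa^2n}\Bigr)^n\le(\log n)^{7/9}.
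$$
The uniform mixture of the $\mathbb P_j$ has $\chi^2$-divergence at most $(\log n)^{7/9}/(J-1)\to0$ from $\mathbb P_0$. The two error probabilities thus sum to at least $1-o(1)$. ∎

### 4.3 The Lower Bound for Scores

A good score must react to a change of order $z$ standard errors in any band, and the reaction must outweigh all later bands. One therefore expects noise alone to trigger a reaction with probability about $1/z$ per band. The difficulty is to show that these probabilities add up, since a score could place its jumps for different bands close together. We prove this by a recursion over blocks of bands. Throughout, $n$ is large and $1\le z\le n^{1/4-\varepsilon}$.

**A Gaussian subfamily.** Put $r=n^{1/2-\varepsilon}$ and $g=10z/(\kappa r)$. Then $g=O(n^{-1/4})$, and in particular $g=O(1/z)$. Fix a score with maximal error $\delta_0$, write $\Phi,\Phi'$ for its two values, and set $\delta=\delta_0+2g$. We may assume $\delta\le1$.

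When $Y_i\in\mathcal B_j$, forecaster $F$ receives the signal $r\theta_j/\sqrt{k_j}+\zeta_i$, with independent standard normal noise $\zeta_i$. She issues $P_1$ if it is positive. Forecaster $F'$ does the same with parameters $\theta_j'$. In each band, her noise is either identical to that of $F$ or independent of it.

Suppose that $|\theta_j|,|\theta_j'|\le n^{\varepsilon/2}$. The signal means then lie in $[-1,1]$, where the standard normal density exceeds $1/5$. So $\theta_j-\theta_j'\ge g$ implies $\pi_j-\pi_j'\ge\eta_j$.

Let $N_j$ count the outcomes in $\mathcal B_j$. Its mean is $7k_j/4$, so $k_j\le N_j\le2k_j$ for all $j$, outside an event of probability $o(g)$. From now on we condition on these inequalities.

Draw the pairs $(\theta_j,\theta_j')$ independently of each other and of $\omega$. Both entries are standard normal, except that $\theta_j'$ is given mean $-g$ in one place below. Whenever $\theta_l=\theta_l'$ for $l<j$, Lemma 10 and the normal tail bound give
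$$
\mathbb P(\theta_j-\theta_j'\ge g,\ \Phi\le\Phi')\le\delta_0+o(g)\le\delta-g. \tag{2}
$$

**Prefixes and their distance.** Let $X_j\in\mathbb R^{N_j}$ collect the signals of $F$ in band $j$. Given $\omega$, the $X_j$ are independent Gaussian vectors and $\Phi$ is a function of them. All definitions below are made conditionally on $\omega$. Bounds involving $\delta$ also average over $\omega$.

A *prefix* is a value $x$ of $X_{\le j}=(X_1,\dots,X_j)$, and $xW$ is its continuation by $W$. For prefixes of equal length, define
$$
H_x(\tau)=\mathbb P(\Phi\le\tau\mid X_{\le j}=x),\qquad \rho(x,x')=\sup_\tau|H_x(\tau)-H_{x'}(\tau)|,
$$
where $H_x$ is obtained by integrating out the later bands. Suppose that two prefixes are continued by coupled copies of the $X_j$, independently across bands. Each $H(\tau)$ is then a martingale, so their distance $\rho$ is a submartingale.

**Angles and lags.** The average of the entries of $X_j$ is independent of the vector of residuals from that average. Call two copies of $X_j$ a *pair at angle* $\beta$ if their averages are jointly normal with correlation $\cos\beta$, while the residuals are independent of each other and of the averages.

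Forecasters with a common $\theta_j$ and independent noise form a pair at angle $\alpha_j$, where
$$
\cos\alpha_j=\Bigl(1+\frac{k_j}{r^2N_j}\Bigr)^{-1},\qquad\text{so that}\qquad \frac1{2r}\le\alpha_j\le\frac2r .
$$
A pair of continuations has *lag* $s$ if it is independent across bands and at angle $s\alpha_j$ in band $j$. We only use lags $0<s\le s_0:=1+2gr\asymp z$, so all angles are small.

Represent standardized averages as inner products of unit vectors with a standard normal vector in $\mathbb R^3$. Angles then become distances on the sphere. Subdividing a geodesic splits a pair of lag $s$ into $m$ consecutive pairs of lag $s/m$. If $(W,W'')$ has angles at most $2s\alpha_j$, an isosceles triangle yields $W'$ such that $(W,W')$ and $(W'',W')$ both have lag $s$. For any prefixes $x,x'$ we then have
$$
\rho(xW,xW'')\le\rho(xW,x'W')+\rho(xW'',x'W'), \tag{3}
$$
and the two terms on the right have the same distribution.

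**Sensitivity.** For an interval of bands $I=(u,v]$ and a prefix $x$ of length $u$, define
$$
\Gamma_I(x,s)=\inf_{x'}\mathbb E\,\rho(xW,x'W'),\qquad V_I(x,s)=\min\{1,16\,\Gamma_I(x,s)\},
$$
where $(W,W')$ has lag $s$ on $I$. As an infimum of a Borel function over a Euclidean variable, $\Gamma_I$ is universally measurable.

Take $x'=x$, split a pair of lag $s$ into $\lceil s/(2s')\rceil$ steps, and apply (3) at lag $s'$ to each step. This gives
$$
\Gamma_I(x,s)\le(2+s/s')\,\Gamma_I(x,s'). \tag{4}
$$

The next lemma says that an accurate score is stable under noise, is sensitive to each band, and turns a small distance into a small probability of a large distance.

**Lemma 11.** *The following hold for $1\le j<J$.*

1. *For a pair of lag one, $\mathbb E\,\rho(X_{\le j},X'_{\le j})\le2\delta$.*
2. *$\mathbb E\,V_{\{j\}}(X_{\le j-1},s_0)\ge1-8\delta$.*
3. *There is a function $a\ge0$ of prefixes, with $\mathbb E\,a(X_{\le j})\le\sqrt{2\delta}$, such that*
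$$
\mathbb P\bigl(\rho(xW,x'W')\ge\tfrac12\bigr)\ge\rho(x,x')-a(x)-a(x')
$$
*for all prefixes $x,x'$ of length $j$ and all couplings $(W,W')$ of two copies of $X_{j+1}$.*

*Proof.* 1. Use common parameters up to band $j$, let $\theta_{j+1}'=\theta_{j+1}-g$, and make everything else independent. Given both prefixes, $\Phi$ has distribution function $H_{X_{\le j}}$. That of $\Phi'$ is within $g$ of $H_{X'_{\le j}}$, since shifting a standard normal by $g$ changes its law by at most $g$ in total variation. Now
$$
\mathbb P(\Phi\le\Phi')\ge\mathbb P(\Phi\le\tau)-\mathbb P(\Phi'\le\tau)
$$
holds conditionally for every $\tau$. By (2), $\mathbb E\sup_\tau(H_{X_{\le j}}-H_{X'_{\le j}})(\tau)\le\delta$. The prefixes are exchangeable, so the opposite difference satisfies the same bound.

2. Let the forecasters share their signals $x$ in the bands before $j$. Give $\theta_j,\theta_j'$ correlation $\cos2g$, and make everything else independent. The averages in band $j$ have correlation $\cos(2g)\cos\alpha_j$, so their angle is at most $2g+\alpha_j\le2s_0\alpha_j$.

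The event $E=\{\theta_j-\theta_j'\ge g\}$ has probability at least $1/4$, because $\theta_j-\theta_j'$ has standard deviation $2\sin g$. Given $x,X_j,X_j',\theta_j,\theta_j'$, the two scores are independent, and $\Phi\le\Phi'$ has probability
$$
\int H_{xX_j}\,dH_{xX_j'}\ge\tfrac12-\rho(xX_j,xX_j').
$$
Together with (3), this yields
$$
\mathbb P(E,\ \Phi\le\Phi'\mid x)\ge\tfrac18-\mathbb E\,\rho(xX_j,xX_j')\ge\tfrac18-2\Gamma_{\{j\}}(x,s_0).
$$
Hence $V_{\{j\}}(x,s_0)\ge1-8\,\mathbb P(E,\Phi\le\Phi'\mid x)$, and (2) applies.

3. Let the forecasters share their signals $x$ up to band $j$, with everything else independent. Write $\theta,\theta'$ for their parameters in band $j+1$, and put
$$
e(x)=\mathbb P(\theta>\theta',\ \Phi\le\Phi'\mid x),\qquad a(x)=\sqrt{2e(x)}.
$$
Since $\mathbb P(0<\theta-\theta'<g)\le g$, (2) gives $\mathbb E e\le\delta$, and so $\mathbb Ea\le\sqrt{2\delta}$.

Fix $\tau$. Let $p(\theta)=\mathbb P(\Phi\le\tau\mid x,\theta)$ and $w(p)=\min(p,1-p)$. Then
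$$
e(x)\ge\mathbb E\bigl[\mathbf 1\{\theta>\theta'\}\,p(\theta)(1-p(\theta'))\bigr]\ge\tfrac12\bigl(\mathbb E\,w(p(\theta))\bigr)^2 .
$$
As $p(\theta)=\mathbb E[H_{xX_{j+1}}(\tau)\mid\theta]$ and $w$ is concave, Jensen's inequality gives $\mathbb E\,w(H_{xW}(\tau))\le a(x)$.

For $p,p'\in[0,1]$ we have
$$
|p-p'|\le\mathbf 1\{|p-p'|\ge\tfrac12\}+w(p)+w(p').
$$
Indeed, $|p-p'|$ equals $|w(p)-w(p')|$ if the two numbers lie on the same side of $1/2$, and $1-w(p)-w(p')$ otherwise. Apply this to $H_{xW}(\tau)$ and $H_{x'W'}(\tau)$ and take expectations:
$$
|H_x(\tau)-H_{x'}(\tau)|\le\mathbb P\bigl(\rho(xW,x'W')\ge\tfrac12\bigr)+a(x)+a(x').
$$
Taking the supremum over $\tau$ finishes the proof. ∎

We next show that joining many intervals preserves their sensitivity at a much smaller lag. Let $Q\ge2$ be an integer and put $L=32(Q+2)$. Let $I=(u,v]$, with $v<J$, consist of $L$ consecutive intervals $I_i=(u_i,v_i]$, each followed by one spare band. For a prefix $x$ of length $u$, put
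$$
\bar V(x,s)=\frac1L\sum_{i=1}^L\mathbb E[V_{I_i}(X_{\le u_i},s)\mid x],\qquad b(x)=\sum_{i=1}^L\mathbb E[a(X_{\le v_i})\mid x].
$$

**Lemma 12.** *We have $V_I(x,s)\ge\bar V(x,s)$. If $\bar V(x,s)\ge2b(x)$, then also $V_I(x,s/Q)\ge\bar V(x,s)$.*

*Proof.* Continue $x$ and any $x'$ at lag $s$. By the submartingale property, the expected distance at $v$ is at least that at $v_i$. Conditioning on both prefixes at $u_i$ bounds the latter below by $\mathbb E[\Gamma_{I_i}(X_{\le u_i},s)\mid x]$. This holds for each $i$ and gives the first claim.

For the second, let $y$ be a prefix of length $u_i$, and put $b_i(y)=\mathbb E[a(X_{\le v_i})\mid y]$. Continue two copies of $y$ through $I_i$ and its spare band at lag $s/Q$. By Lemma 11(3) and (4), their final distance is at least $1/2$ with probability at least
$$
\Gamma_{I_i}(y,s/Q)-2b_i(y)\ge\frac{\Gamma_{I_i}(y,s)}{Q+2}-2b_i(y)\ge\frac2L\,V_{I_i}(y,s)-2b_i(y).
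$$
Now replace the second copy of $y$ by an arbitrary prefix. By (3), the final distance is at least $1/4$ with probability at least
$$
V_{I_i}(y,s)/L-b_i(y). \tag{5}
$$

Continue $x$ and an arbitrary $x'$ through all of $I$ at lag $s/Q$. Let $q$ be the probability that their distance is at least $1/4$ after some spare band. Let $O_i$ be the event that this has not happened before $I_i$. Decomposing by the first occurrence and using (5), we obtain
$$
q\ge\sum_{i=1}^L\mathbb E\Bigl[\mathbf 1_{O_i}\Bigl(\frac{V_{I_i}(X_{\le u_i},s)}L-b_i(X_{\le u_i})\Bigr)\Bigr]\ge\bar V(x,s)-q-b(x),
$$
because $V_{I_i}\le1$ and $\mathbb P(O_i^c)\le q$. By Doob's maximal inequality, the expected distance at $v$ is at least $q/4\ge(\bar V(x,s)-b(x))/8$. As $x'$ was arbitrary,
$$
16\,\Gamma_I(x,s/Q)\ge2\bar V(x,s)-2b(x),
$$
which proves the second claim. ∎

*Proof of Theorem 9, part 1.* The lexicographic order on $\mathbb Z^{\mathcal K}$ is countable and so embeds in $\mathbb R$. Thus (1) defines a score even when $S$ is unbounded, and Theorem 4 gives the upper bound.

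For the lower bounds, call a single band a *block of height* $0$. A block of height $h+1$ consists of $L$ blocks of height $h$, each followed by a spare band. A block of height $h$ has at most $(2L)^h$ bands. For such a block $I$, ending before band $J$, define
$$
\Psi_I(x)=\sum_{m=0}^hV_I^{m}(x),\qquad V_I^m(x)=V_I(x,s_0Q^{-m}).
$$
Lemma 11(2) and the first claim of Lemma 12 give $\mathbb EV_I^0\ge1-8\delta$ for every block.

Let $I$ have height $h+1$, fix $x$, and write $\bar V^m=\bar V(x,s_0Q^{-m})$. Suppose that $\bar V^m<2b(x)$ for some $m\le h$, and let $m^*$ be the first such index. Lemma 12 gives
$$
V_I^0\ge\bar V^0,\qquad V_I^{m+1}\ge\bar V^m\quad(m<m^*),\qquad V_I^m\ge\bar V^m\quad(m^*<m\le h).
$$
Only $\bar V^{m^*}$ is lost in summing these inequalities, so
$$
\Psi_I(x)\ge\bar V^0+\sum_{m=0}^h\bar V^m-2b(x).
$$
If there is no such index, then $V_I^{m+1}\ge\bar V^m$ for all $m\le h$, and the same conclusion holds.

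The sum on the right is the average conditional expectation of $\Psi$ over the sub-blocks. Also $\mathbb Eb\le L\sqrt{2\delta}$. By induction, every block of height $h$ satisfies
$$
\mathbb E\Psi_I\ge(h+1)\bigl(1-8\delta-2L\sqrt{2\delta}\bigr)\ge(h+1)\bigl(1-4L\sqrt\delta\bigr). \tag{6}
$$

Now suppose that $(2L)^h<J$, and take the block of height $h$ starting at band $1$. Its prefix is empty. Lemma 11(1) and (4), with $s'=1$, give
$$
\mathbb EV_I^m\le32\delta\,(2+s_0Q^{-m}).
$$
Fix $m\le h$. Bound the first $m$ terms of $\Psi_I$ by one and the remaining terms by this estimate. Comparing with (6) yields
$$
1\le32\delta\,(2+s_0Q^{-m})+\frac{4L(h+1)}{h+1-m}\sqrt\delta . \tag{7}
$$
It remains to choose $Q$, $h$ and $m$.

First let $z=(\log n)^{1-\varepsilon}$, which by monotonicity covers all smaller $z$. Fix $Q$ so large that $(1-\varepsilon/2)\log Q\ge(1-\varepsilon)\log(2L)$. Take $h$ maximal with $(2L)^h<J$, and let $m=\lfloor(1-\varepsilon/2)h\rfloor$. Then $Q^m$ is at least a constant multiple of $J^{1-\varepsilon}$, so $s_0Q^{-m}$ is bounded. Moreover, $(h+1)/(h+1-m)\le2/\varepsilon$. By (7), $\delta$ is bounded away from zero, and so is $\delta_0=\delta-2g$.

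Next let $(\log n)^{1+\varepsilon}\le z\le n^{1/4-\varepsilon}$. Take $m=h=\lceil3/\varepsilon\rceil$, and take $Q$ maximal with $(2L)^h<J$. Then $Q^h\asymp\log n$ and $L^2=O((\log n)^{2\varepsilon/3})$. One of the two terms in (7) is at least $1/2$, so for some $c>0$,
$$
\delta\ge c\,\min\Bigl\{\frac{\log n}z,\ (\log n)^{-2\varepsilon/3}\Bigr\}=c\,\frac{\log n}z .
$$
Since $g=O(1/z)$, the same bound holds for $\delta_0$ with a smaller constant. ∎

**Remark 13.** The gap between parts 1 and 3 is the cost of having a ranking at all. Consider a comparison that treats the two forecasters symmetrically and never produces a cycle of wins. For each $\omega$, its verdicts on the finite set $\{P_0,P_1\}^n$ extend to a linear order, and hence to a score. The proof above uses only these records, so the lower bounds of part 1 apply to it. Any symmetric comparison that beats those bounds must allow cycles.

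**Corollary 14.** *Assumption 8 holds for LogS, CRPS and wCRPS, for every $\sigma>0$.*

*Proof.* Let $P_m(y)=1-y^{-1/\gamma_m}$, with $\gamma_1=1/4<\gamma_0<1/2$. For LogS,
$$
D(y)=\log(\gamma_0/\gamma_1)-(1/\gamma_1-1/\gamma_0)\log y ,
$$
which is decreasing. For CRPS, $D'(y)=2(P_0(y)-P_1(y))\le0$, and for wCRPS this derivative is multiplied by $y^{-2}$. Strict propriety gives $\kappa>0$ in each case. Finally, $\int D^2\,dP_1\to0$ as $\gamma_0\downarrow\gamma_1$. This is explicit for LogS, and for the other two rules it follows from $|D|\le2\int_1^\infty|P_1-P_0|\,dx$. ∎

## 5 Concluding Remarks

Forecasts can be ranked by their tails with a proper score, without selecting a threshold and without an extreme value model. For a lead $z$ at an unknown depth, with $(\log n)^{1+\varepsilon}\le z\le n^{1/4-\varepsilon}$, the minimax error of a score is of order $(\log n)/z$, and randomized rounding attains it. Averaging over thresholds requires a polynomially larger lead. There is no conflict with [4], because $\Lambda$ depends on the whole sample and changes with $n$.

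Some questions remain. The lower bounds use case-dependent forecasts, and we have not proved them for nonrandom forecasts alone. The critical lead for scores is determined only up to a factor $(\log n)^{o(1)}$. Finally, no numerical study is reported here, and rounding may produce many ties in small samples, so the practical choice of $z$ needs further work.

## References

1. Allen, S., Koh, J., Segers, J. and Ziegel, J. (2025). Tail calibration of probabilistic forecasts. *J. Amer. Statist. Assoc.* arXiv:2407.03167.
2. Bladt, M. and Øhlenschlæger, C. (2026). Scoring rules with normalized upper order statistics for tail inference. arXiv:2603.24122.
3. Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. *Electron. J. Stat.* 9, 2751–2792.
4. Brehmer, J. R. and Strokorb, K. (2019). Why scoring functions cannot assess tail properties. *Electron. J. Stat.* 13, 4015–4034.
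5. Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* 25, 1133–1144.
6. Coelho, R. (2026). Comparing tail forecasts: the number of exceedances is the sample size. arXiv:2610.40366.
7. Diks, C., Panchenko, V. and van Dijk, D. (2011). Likelihood-based scoring rules for comparing density forecasts in tails. *J. Econometrics* 163, 215–230.
8. Frongillo, R., Gomez, R., Thilagar, A. and Waggoner, B. (2021). Efficient competitions and online learning with strategic forecasters. arXiv:2102.08358.
9. Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.* 102, 359–378.
10. Gneiting, T. and Ranjan, R. (2011). Comparing density forecasts using threshold- and quantile-weighted scoring rules. *J. Bus. Econom. Statist.* 29, 411–422.
11. Holzmann, H. and Klar, B. (2017). Focusing on regions of interest in forecast evaluation. *Ann. Appl. Stat.* 11, 2404–2431.
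12. Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. *Proc. 54th ACM Symposium on Theory of Computing.*
13. Kindler, G. and O'Donnell, R. (2012). Gaussian noise sensitivity and Fourier tails. *Proc. 27th IEEE Conference on Computational Complexity.*
14. Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.
15. Lerch, S., Thorarinsdottir, T. L., Ravazzolo, F. and Gneiting, T. (2017). Forecaster's dilemma: extreme events and forecast evaluation. *Statist. Sci.* 32, 106–127.
16. Lichtendahl, K. C. and Winkler, R. L. (2007). Probability elicitation, scoring rules, and competition among forecasters. *Management Sci.* 53, 1745–1755.
17. Tversky, A. (1969). Intransitivity of preferences. *Psychol. Rev.* 76, 31–48.
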